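# Oscillation-free acceleration for convex multiobjective optimization via implicit Hessian-driven damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ convex objectives on a real Hilbert space, with $L$-Lipschitz gradients and a bounded initial common lower level set. Jiang and Luo [arXiv:2611.17813] asked whether the fast rates and reduced oscillations of their Hessian-damped multiobjective flow can be obtained by a discrete method. We construct such a method. It uses one Jacobian and one projection per iteration, no function values, and no problem constant other than $L$. Every objective is nonincreasing along the whole piecewise linear trajectory. After $k$ Jacobian evaluations, both the merit function and the KKT residual at the latest checkpoint are $\mathcal O(k^{-2})$. These orders are optimal, and the constants depend neither on $m$ nor on the dimension. The trajectory converges weakly to a weak Pareto point, and it has finite length in finite dimensions. For strongly convex objectives, the same method has an accelerated linear rate without knowing the modulus. The gradients are evaluated ahead of the trajectory, and we show that this is necessary. A deterministic method that sees the objectives only along its own monotone line searches cannot beat the order $1/k$ in $k$ searches, when $m\ge2k$ and the dimension exceeds $k$.

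## 1 Introduction

Given convex differentiable functions $f_1,\dots,f_m$ on a real Hilbert space $\mathcal H$, we study the problem
$$
\min_{x\in\mathcal H}F(x)=(f_1(x),\dots,f_m(x))^\top. \tag{MOP}
$$
Write $C(x)=\mathbf{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$ and $f(x;z)=\min_j[f_j(x)-f_j(z)]$. Progress is measured by the merit function and the KKT residual,
$$
u_0(x)=\sup_{z\in\mathcal H}f(x;z),\qquad r(x)=\|\mathbf{proj}_{C(x)}(0)\|.
$$
Both vanish exactly at the weak Pareto points. Only the second can be computed from the gradients at $x$.

We call a continuous path *Pareto monotone* if every objective is nonincreasing along it. Steepest descent with step $1/L$ follows such a path, but slowly. Inertial methods are faster, but they oscillate. This paper shows that the optimal speed can be attained on a Pareto monotone path.

### 1.1 Related works

#### 1.1.1 The single objective case

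Hessian-driven damping goes back to Alvarez et al. [3], and discrete versions are studied in [4, 6]. It can be produced implicitly by evaluating the gradient ahead of the current point [1].

An accelerated method with monotone iterates is given in [5]. With exact line searches, Nesterov et al. [15] obtain the rate $\mathcal O(k^{-2})$ along a monotone path. The optimal order $k^{-2}$ for the gradient norm is reached in [11, 15], and without knowledge of the parameters in [12]. Acceleration can also cause geometric oscillation: Ryu [18] shows that the Nesterov flow may have infinite length.

#### 1.1.2 Multiobjective methods and flows

Multiobjective steepest descent [8] has the rate $\mathcal O(1/k)$ for convex problems [9]. Tanabe et al. [21] and Sonntag and Peitz [20] obtain $u_0(x_k)=\mathcal O(k^{-2})$, which implies $r(x_k)=\mathcal O(1/k)$. Their methods are not monotone. Nishimura et al. [16] enforce monotonicity conditions at the iterates by comparing function values, and Luo et al. [13] use adaptive restarts. Sampaio [19] transfers scalar lower bounds to the KKT residual.

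Jiang and Luo [10] introduced the flow
$$
\begin{cases}X'=\eta\sigma\,(V-X-\sigma P),\\ V'=-\mu\sigma(V-X)-\sigma P,\end{cases}
\qquad P=\mathbf{proj}_{C(X)}\Big(\frac{V-X}{\sigma}\Big), \tag{HAMG}
$$
where $\eta,\sigma$ are time-scaling factors and $\mu\ge0$ is a common modulus of strong convexity. For $\eta\sigma=1$ and $\mu=0$, they prove in a rescaled time $s$ that
$$
u_0(x(s))=\mathcal O(s^{-2}),\qquad \int_0^\infty(1+s)^3r(x(s))^2\,{\rm d}s<\infty,\qquad \inf_{\tau<s}r(x(\tau))=\mathcal O(s^{-2}). \tag{1.1}
$$
They also prove weak convergence of the trajectory, and the rate $e^{-\sqrt\mu s}$ when $\mu>0$. Their paper ends by asking for schemes and restart strategies that keep the fast convergence and the reduced oscillations.

### 1.2 Motivation

There are three obstacles.

**(i) Continuous time does not measure cost.** The rate of a flow can be changed arbitrarily by rescaling time [22]. For $V(0)=X(0)$, the flow in (1.1) is the steepest descent flow at a time of order $s^2$. So (1.1) does not say what $s$ gradient evaluations can achieve.

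**(ii) Fixed weights do not solve the problem.** One can apply a scalar method with a small final gradient to a weighted sum of the objectives. This may increase some of them. The sum may also have no minimizer, even if the common lower level sets are bounded.

**(iii) Monotone iterates do not give a monotone path.** With several objectives, a better point need not be reachable by any Pareto monotone path.

**Example 1.** Let $f_1(x)=4x^2$, $f_2(x)=(x+1)^2$ and $x_0=1$. The largest common improvement over $x_0$ is attained at the Pareto point $-1/3$. Every path from $1$ to $-1/3$ passes through $0$, after which $f_1$ must increase.

### 1.3 Main contribution

Assume that the gradients are $L$-Lipschitz and that the common lower level set of $x_0$ has finite diameter $D$. We introduce an explicit step for (HAMG) that computes a bound on the slope of every objective along the proposed segment. A single loop of such steps gives a Pareto monotone trajectory with
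$$
u_0(x_k)\le \frac{64LD^2}{(k+5)(k+9)}.
$$

Our main method, Algorithm 2, combines the step with restarts. It records checkpoints on its trajectory. Let $\hat r_k$ be the KKT residual at the latest checkpoint after $k$ Jacobian evaluations. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$. Theorems 5.1 and 6.1 prove the following.

- The whole trajectory is Pareto monotone.
- The three estimates in (1.1) have the counterparts
$$
u_0(x_k)\lesssim\frac{LD^2}{(k+1)^2},\qquad \sum_{k\ge0}(k+1)^3\hat r_k^2\lesssim L^2D^2,\qquad \hat r_k\lesssim\frac{LD}{(k+1)^2}.
$$
- If the objectives are $\mu$-strongly convex, then $\hat r_k\le2r(x_0)e^{-ck\sqrt{\mu/L}}$ for an absolute $c>0$. The method knows neither $\mu$ nor $D$.
- The trajectory converges weakly to a weak Pareto point. In $\mathbb R^n$ its length is at most $c(n)D$.

Unlike the integral in (1.1), our weighted sum concerns the checkpoints rather than every point of the trajectory.

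Theorem 7.1 explains why the scalar approach through exact line searches [15] does not suffice. For $m\ge2k$ and dimension greater than $k$, deterministic methods restricted to $k$ monotone line searches have worst-case merit $\gtrsim LD^2/k$.

Several ingredients are borrowed. The projection of the momentum onto the convex hull of the gradients comes from [10, 20]. Rejected steps are familiar from bundle methods and from [5, 16]. The refinement stage of our restart is inspired by recursive regularization [2, 12], although we never modify the objectives.

### 1.4 Organization

Section 2 collects preliminaries. Section 3 introduces the step and Section 4 the restart strategy. Rates are proved in Section 5, and convergence of the trajectory in Section 6. Section 7 contains the lower bound and Section 8 concludes. Appendix A treats gradients that are Lipschitz only on bounded sets.

## 2 Preliminaries

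### 2.1 Functional classes

We write $\preceq$ for the componentwise order and fix an initial point $x_0$.

**Assumption 1.** Each $f_j$ is $\mu$-strongly convex with $\mu\ge0$, and $\nabla f_j$ is $L$-Lipschitz on $\mathcal H$.

**Assumption 2.** The set $\mathcal L=\{x:F(x)\preceq F(x_0)\}$ has finite diameter $D$.

Assumption 1 is in force throughout Sections 2–6. One *evaluation* returns $\nabla f_1,\dots,\nabla f_m$ at one point.

### 2.2 Merit function and KKT residual

If every objective decreases by at least $G$ from $x$ to $x'$, then $f(x';z)\le f(x;z)-G$ for all $z$. In particular, $u_0$ is nonincreasing along Pareto monotone paths.

**Lemma 2.1.** Let $x,z\in\mathcal H$ and $\tau>0$.

(i) We have $f(x;z)\le r(x)\|x-z\|-\frac\mu2\|x-z\|^2$. If $\mu>0$, then $u_0(x)\le r(x)^2/(2\mu)$.

(ii) Some $z'$ with $\|z'-x\|\le\tau$ satisfies $f(x;z')\ge\tau r(x)-L\tau^2/2$. Hence $r(x)^2\le2Lu_0(x)$.

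(iii) Under Assumption 2, there is $z^*\in\mathcal L$ such that $r(x)\le L\|x-z^*\|$ for all $x$. For $x\in\mathcal L$,
$$
u_0(x)\le Dr(x),\qquad r(x)\le LD,\qquad u_0(x)\le LD^2/2.
$$

*Proof.* Let $p=\mathbf{proj}_{C(x)}(0)=\sum_j\lambda_j\nabla f_j(x)$. Averaging the convexity inequalities with the weights $\lambda_j$ gives (i).

The projection satisfies $\langle\nabla f_j(x),p\rangle\ge\|p\|^2$ for all $j$. So (ii) follows from the descent lemma at $z'=x-\tau p/\|p\|$, or at $z'=x$ if $p=0$.

For (iii), let $z^*$ minimize $\sum_jf_j$ on the weakly compact set $\mathcal L$. It is a Pareto point, so $r(z^*)=0$ by (ii). Thus $z^*$ minimizes some convex combination $h$ of the objectives. It follows that $r(x)\le\|\nabla h(x)\|\le L\|x-z^*\|$ and $u_0(x)\le h(x)-h(z^*)\le\frac L2\|x-z^*\|^2$. Finally, $x\in\mathcal L$ and $f(x;z)\ge0$ imply $z\in\mathcal L$, so (i) gives $u_0(x)\le Dr(x)$. ∎

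### 2.3 Two convergence results

**Lemma 2.2** ([17]). Let $\emptyset\ne\mathcal X\subset\mathcal H$. Suppose that $\|a_n-z\|$ converges for every $z\in\mathcal X$ and that all weak sequential cluster points of $(a_n)$ lie in $\mathcal X$. Then $(a_n)$ converges weakly to a point of $\mathcal X$.

**Lemma 2.3** ([7]). Let $(a_n)$ be a bounded sequence in $\mathbb R^d$ that is self-contracted, meaning that $\|a_{n+1}-a_l\|\le\|a_n-a_l\|$ whenever $l>n$. Then $\sum_n\|a_{n+1}-a_n\|\le c(d)\operatorname{diam}\{a_n\}$, where $c(d)$ depends only on $d$.

## 3 A Discrete HAMG Scheme

### 3.1 The step

Given $(x,v)$ and parameters $\theta\in(0,1)$ and $b\ge0$, put $\sigma=1/(4L\theta)$ and $w=v-x$. Compute
$$
\begin{aligned}
y&=x+2\theta w, & P&=\mathbf{proj}_{C(y)}(w/\sigma),\\
d&=\frac{w-\sigma P}{1+b}, & g&=-\langle P,d\rangle-\frac{\|d-w\|^2}{2\sigma}.
\end{aligned}\tag{3.1}
$$
We always set $v^+=x+d$. If the step is *accepted*, we set $x^+=x+\theta d$; otherwise $x^+=x$. Acceptance will be decided by a test on $g$. In both cases $\|v^+-x^+\|\le\|d\|$.

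An accepted step satisfies
$$
x^+-x=\frac{\theta}{1+b}(v-x-\sigma P),\qquad v^+-v=-b(v^+-x)-\sigma P.
$$
This is a unit time step for (HAMG), with $\eta\sigma$ replaced by $\theta/(1+b)$ and $\mu\sigma$ by a free damping parameter $b$. The gradients are taken about two step lengths ahead of $x$, which is an implicit Hessian-driven damping in the sense of [1]. We do not claim that the iterates approximate a solution of (HAMG).

### 3.2 Energy estimate

**Lemma 3.1 (Common slope).** For every $j$ and every $\tau\in[0,\theta]$,
$$
\langle\nabla f_j(x+\tau d),d\rangle\le-g.
$$
In particular, an accepted step with $g\ge0$ is Pareto monotone and lowers every objective by at least $\theta g$.

*Proof.* By convexity it suffices to treat $\tau=\theta$. Bound $f_j(x+2\theta d)$ from above by the descent lemma at $y$, and $f_j(x+\theta d)$ from below by convexity at $y$. Since $x+2\theta d-y=2\theta(d-w)$, this gives
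$$
\theta\langle\nabla f_j(x+\theta d),d\rangle\le f_j(x+2\theta d)-f_j(x+\theta d)\le\theta\langle\nabla f_j(y),d\rangle+2L\theta^2\|d-w\|^2.
$$
The projection inequality $\langle\nabla f_j(y)-P,\,w/\sigma-P\rangle\le0$ yields $\langle\nabla f_j(y),d\rangle\le\langle P,d\rangle$. Divide by $\theta$ and use $2L\theta=1/(2\sigma)$. ∎

**Lemma 3.2 (Energy estimate).** For every $z\in\mathcal H$,
$$
(1+b)\|v^+-z\|^2+b\|d\|^2\le\|v-z\|^2+\theta\|w\|^2+b\|x-z\|^2+2\sigma\big(g-f(x;z)\big). \tag{3.2}
$$

*Proof.* The vector $d$ minimizes $Q(e)=2\sigma\langle P,e\rangle+b\|e\|^2+\|e-w\|^2$. Hence $Q(z-x)=Q(d)+(1+b)\|v^+-z\|^2$, that is,
$$
(1+b)\|v^+-z\|^2+b\|d\|^2=\|v-z\|^2+b\|x-z\|^2+2\sigma\big(g+\langle P,z-x\rangle\big).
$$
Convexity and the descent lemma at $y$ give
$$
\langle\nabla f_j(y),z-x\rangle\le f_j(z)-f_j(x)+\tfrac L2\|x-y\|^2\le-f(x;z)+2L\theta^2\|w\|^2.
$$
The same bound holds for $P\in C(y)$. Since $4\sigma L\theta^2=\theta$, we obtain (3.2). ∎

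### 3.3 A method without restarts

The *trajectory* of a method is the piecewise linear interpolation of its iterates $x_k$.

**Algorithm 1.** Start from $v_0=x_0$. At iteration $k\ge0$, apply (3.1) with $\theta_k=4/(k+10)$ and $b_k=\theta_k/(1-\theta_k)$. Accept the step if and only if $g_k\ge0$.

**Theorem 3.1 (Monotone acceleration).** Under Assumptions 1 and 2, the trajectory of Algorithm 1 is Pareto monotone, and
$$
u_0(x_k)\le\frac{64LD^2}{(k+5)(k+9)}.
$$

*Proof.* Monotonicity follows from Lemma 3.1. Fix $K$ and $z$ with $f(x_K;z)\ge0$. Then $z\in\mathcal L$, and $\phi_k:=f(x_k;z)\ge0$ for $k\le K$. We have $\phi_{k+1}\le\phi_k-\theta_kg_k$, by Lemma 3.1 for accepted steps and because $g_k<0$ for the others. Put
$$
W_k=\|v_k-z\|^2+\theta_k\|v_k-x_k\|^2,\qquad B_k=\frac{1-\theta_k}{2L\theta_k^2}=\frac{(k+6)(k+10)}{32L}.
$$
Multiply (3.2) by $1-\theta_k$. Since $\theta_{k+1}\le\theta_k$ and $2\sigma_k(1-\theta_k)=\theta_kB_k$, we get
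$$
W_{k+1}+B_k\phi_{k+1}\le(1-\theta_k)(W_k+B_k\phi_k)+\theta_kD^2.
$$
With $n=k+10$, the inequality $(1-\theta_k)B_k\le(1-\theta_k/2)B_{k-1}$ reads $n(n-4)^2\le(n-1)(n-2)(n-5)$. This holds for $n\ge10$. Thus $\mathcal E_k=W_k+B_{k-1}\phi_k$ satisfies
$$
\mathcal E_{k+1}\le(1-\theta_k/2)\mathcal E_k+\theta_kD^2,\qquad k<K.
$$
By Lemma 2.1(iii), $\mathcal E_0\le D^2+\frac{45}{64}D^2$. Induction gives $\mathcal E_K\le2D^2$, so $\phi_K\le2D^2/B_{K-1}$. Take the supremum over $z$. ∎

## 4 Restart Strategy

By Lemma 2.1(ii), Theorem 3.1 gives $r(x_k)=\mathcal O(1/k)$. To reach the order $k^{-2}$, we first find a radius on which the common slope of the objectives is small. We then shrink this radius while keeping the slope small.

### 4.1 Blocks

Let $\nu_i=64^{-i}L$ for $i\ge0$. Given a level $i$, a slope $\gamma>0$ and $\delta\in\{1,\frac12,\frac14,\dots\}$, set
$$
\nu=\nu_i,\quad K=\frac{4\cdot8^i}{\delta},\quad\theta=\frac1K,\quad\sigma=\frac1{4L\theta},\quad b=(1+\delta)\sigma\nu,\quad\varepsilon=\frac{\gamma^2}{2\nu}.
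$$
The routine $\mathrm{Block}(i,\gamma,\delta)$ resets $v$ to the current point $x$ and performs $K$ steps (3.1). It accepts a step if and only if
$$
g\ge\varepsilon+\tfrac\nu2\|d\|^2. \tag{4.1}
$$
Let $\chi_k=1$ if step $k$ is accepted, and $\chi_k=0$ otherwise. The *time* and the *gain* of the block are
$$
t=\theta\sum_k\chi_k\in[0,1],\qquad G=\theta\sum_k\chi_kg_k.
$$
We say that the block *stalls* if $G\le\delta\varepsilon$.

**Lemma 4.1.** Suppose that a block leads from $x$ to $\bar x$ along a path of length $\ell$.

(i) Along the path, every objective decreases by at least $\gamma$ per unit length, and by at least $G$ in total. Moreover $G\ge t\varepsilon$, $\ell\le G/\gamma$ and $\ell^2\le2tG/\nu$.

(ii) If the block stalls and $R=\gamma/\nu$, then $f(\bar x;z)<e^{2\delta}\gamma R$ whenever $\|z-\bar x\|\le R$.

(iii) If $F(z)\preceq F(\bar x)$, then
$$
\|\bar x-z\|^2\le\|x-z\|^2+\frac{16G}{\delta^2\nu}-\frac{t^2}{12\nu}f(\bar x;z).
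$$

*Proof.* An accepted step has $g\ge\max\{\varepsilon,\gamma\|d\|,\nu\|d\|^2/2\}$. So (i) follows from Lemma 3.1 and the Cauchy–Schwarz inequality.

Index the points of the block by $k=0,\dots,K$. For a fixed $z$, put
$$
X_k=\|x_k-z\|^2,\qquad W_k=\|v_k-z\|^2+\theta\|v_k-x_k\|^2,\qquad\phi=f(\bar x;z).
$$
Then $W_0=X_0$ and $f(x_k;z)\ge\phi$. The parameters satisfy
$$
\sigma\nu=\frac{4\theta}{\delta^2},\qquad2\sigma K=\frac8{\delta^2\nu},\qquad\theta\le\frac\delta4.
$$
Hence $\theta(1+b)\le3\theta/\delta\le b-\sigma\nu$. By (4.1), $g_k-\frac\nu2\|d_k\|^2\le\varepsilon+\chi_kg_k$. Inequality (3.2) and the convexity of the squared norm now give
$$
\begin{aligned}
(1+b)W_{k+1}&\le W_k+bX_k+2\sigma(\varepsilon+\chi_kg_k-\phi),\\
X_{k+1}&\le(1-\theta\chi_k)X_k+\theta\chi_kW_{k+1}.
\end{aligned}\tag{4.2}
$$

To prove (ii), sum the first inequality over $k$, use $W_k\ge0$, and divide by $2\sigma K$. This yields
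$$
\phi\le\frac{\delta^2\nu}8X_0+\frac{(1+\delta)\nu}2\max_kX_k+\varepsilon+G\le\Big(1+\frac\delta2\Big)^2\frac\nu2\max_kX_k+\varepsilon+G.
$$
If the block stalls, then $\ell\le\delta R/2$. For $\|z-\bar x\|\le R$ we therefore have $X_k\le(1+\delta/2)^2R^2$. Since $\nu R^2/2=\gamma R/2=\varepsilon$,
$$
\phi\le\big[(1+\delta/2)^4+1+\delta\big]\varepsilon<e^{2\delta}\gamma R.
$$

To prove (iii), consider for an input $u\in\mathbb R^K$ the recursion $\omega_0=\xi_0=0$,
$$
\omega_{k+1}=\frac{\omega_k+b\xi_k+2\sigma u_k}{1+b},\qquad\xi_{k+1}=(1-\theta\chi_k)\xi_k+\theta\chi_k\omega_{k+1}.
$$
The map $\Lambda(u)=\xi_K$ is linear. All coefficients of the recursion are nonnegative, so comparison with (4.2) gives
$$
X_K-X_0\le\Lambda(\varepsilon\mathbf 1+\chi g)-\phi\Lambda(\mathbf 1).
$$
For $u\ge0$, the quantity $\max\{\omega_k,\xi_k\}$ grows by at most $2\sigma u_k$ in step $k$. Hence $\Lambda(u)\le2\sigma t\sum_ku_k$, and
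$$
\Lambda(\varepsilon\mathbf 1+\chi g)\le2\sigma K(t\varepsilon+tG)\le\frac{16G}{\delta^2\nu}.
$$
For $u=\mathbf 1$, Bernoulli's inequality and the bound $1+bK\le3\sigma\nu K$ give
$$
\omega_k\ge\frac{2\sigma}b\big(1-(1+b)^{-k}\big)\ge\frac{2\sigma k}{1+bk}\ge\frac{2k\theta}{3\nu}.
$$
There are $tK$ accepted steps, so $\sum_k\chi_k(k+1)\ge(tK)^2/2$. As $(1-\theta)^K\ge1/4$, we obtain
$$
\Lambda(\mathbf 1)\ge\frac\theta4\sum_k\chi_k\omega_{k+1}\ge\frac{t^2}{12\nu}.
$$
Since $\phi\ge0$, this proves (iii). ∎

### 4.2 Cycles

Let $M=2^{14}$. A *cycle* starts at a point $a$ and has three parts. Each block starts where the previous one ended.

1. **Initialization.** Compute $r=r(a)$, and stop the method if $r=0$. Set $\gamma=r/200$.
2. **Expansion.** Beginning with $i=0$, repeat $\mathrm{Block}(i,\gamma,1)$. If a block stalls, set $I=i$ and go to part 3. Otherwise, pass to level $i+1$ as soon as the sum of $t^2$ over the blocks of level $i$ is at least $M$.
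3. **Refinement.** Put $\gamma_0=\gamma$ and $\gamma_q=\exp(2^{2-q})\gamma_{q-1}$. For $q=1,\dots,I$, repeat $\mathrm{Block}(I-q,\gamma_q,2^{-q})$ until it stalls.

**Algorithm 2.** Put $a_0=x_0$, and let $a_{n+1}$ be the end point of the cycle started at $a_n$. The points $a_n$ are the *checkpoints*.

**Proposition 4.1 (Cycle estimate).** Let $r=r(a)>0$ and $u_0(a)<\infty$. Then the cycle ends at a point $a^+$. Let $N$ be its number of evaluations, $\ell$ the length of its path, and $\rho=\gamma/\nu_I$. There is an absolute constant $c_0>0$ such that:

(i) $r(a^+)\le r/2$;

(ii) $N^2\lesssim L\rho/r$, $\ \ell\lesssim\rho$ and $\rho\lesssim u_0(a)/r$;

(iii) for every $z$ with $F(z)\preceq F(a^+)$,
$$
\|a^+-z\|^2+\rho^2\le\|a-z\|^2+c_0^2r^2/L^2. \tag{4.3}
$$

*Proof.* **Step 1: the expansion.** Consider the end of any expansion block of level $i$. For $l\le i$, let $n_l$, $T_l$ and $G_l$ be the number of blocks, their total time and their total gain at level $l$ so far. Put $\Gamma=\sum_{l\le i}G_l$, and let $x$ be the current point. Lemmas 2.1(i) and 4.1(i) give
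$$
\Gamma\le f(a;x)\le r\sum_{l\le i}\sqrt{2T_lG_l/\nu_l}\le r\Big(2\Gamma\sum_{l\le i}T_l/\nu_l\Big)^{1/2}.
$$
Therefore
$$
\Gamma\le\frac{4r^2}{\nu_i}\max_{l\le i}T_l. \tag{4.4}
$$
At each level the sum of $t^2$ is less than $M+1$, so $T_l^2\le(M+1)n_l$. All blocks of level $i$ but possibly the last have gain greater than $\gamma^2/(2\nu_i)$. Thus (4.4) implies
$$
n_i-1\le8\cdot200^2\Big((M+1)\max_{l\le i}n_l\Big)^{1/2}.
$$
Apply this at a level where the maximum is attained. It follows that $n_l\lesssim1$ for every $l$, and then
$$
\Gamma\lesssim r^2/\nu_i. \tag{4.5}
$$

If the cycle passes from level $i$ to level $i+1$, then $T_i\ge M$, and so
$$
u_0(a)\ge G_i\ge\frac{M\gamma^2}{2\nu_i}. \tag{4.6}
$$
Hence the expansion ends at a finite level $I$. It uses $\lesssim8^I$ evaluations. By (4.5), its length is at most $\Gamma/\gamma\lesssim\rho$.

If $I\ge1$, then (4.6) with $i=I-1$ gives $\rho\lesssim u_0(a)/r$. If $I=0$, the same bound follows from $r^2\le2Lu_0(a)$.

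**Step 2: the refinement.** Put $R_q=\gamma_q/\nu_{I-q}$. Then $R_0=\rho$ and $R_{q-1}/64\le R_q\le R_{q-1}/8$. Stage $q$ starts at a point $a'$ where the preceding block stalled. By Lemma 4.1(ii),
$$
f(a';z)<\gamma_qR_{q-1}\qquad\text{whenever }\|z-a'\|\le R_{q-1}.
$$
During stage $q$, every objective decreases by at least $\gamma_q$ per unit length. The length of this stage therefore never reaches $R_{q-1}$, and its total gain is less than $\gamma_qR_{q-1}$.

A block of stage $q$ that does not stall gains more than $2^{-q}\gamma_qR_q/2$. So the stage has at most $129\cdot2^q$ blocks, each with $4\cdot2^q8^{I-q}$ steps. In total, the refinement uses at most $516\cdot8^I$ evaluations and has length at most $2\rho$. Since $64^I=200L\rho/r$, this proves (ii).

The last block of the cycle stalls at level $0$, where $R_I=\gamma_I/L$. Lemmas 2.1(ii) and 4.1(ii) give $R_Ir(a^+)-LR_I^2/2<\gamma_{I+1}R_I$. As $\gamma_I\le\gamma_{I+1}\le e^4\gamma$,
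$$
r(a^+)<\tfrac32e^4\gamma<100\gamma=r/2.
$$
This proves (i).

**Step 3: the distance estimate.** Let $G_i$ now be the total gain of expansion level $i$, with the gain of the refinement added to $G_I$. Refinement blocks have $\delta^2\nu\ge\nu_I$. Hence the positive terms in Lemma 4.1(iii) sum to at most $16\sum_{i=0}^IG_i/\nu_i$.

Let $i<I$. At the end $\bar x$ of any expansion block of level $i$, we have $f(\bar x;z)\ge G_{i+1}$, because $F(z)\preceq F(a^+)$. So the negative terms of this level have total size at least
$$
\frac{MG_{i+1}}{12\nu_i}=\frac{MG_{i+1}}{768\,\nu_{i+1}}\ge\frac{17G_{i+1}}{\nu_{i+1}}.
$$
Summing over all blocks, we obtain
$$
\|a^+-z\|^2+\sum_{i=0}^I\frac{G_i}{\nu_i}\le\|a-z\|^2+\frac{17G_0}L.
$$
The refinement is empty when $I=0$, so (4.5) gives $G_0\lesssim r^2/L$ in every case. If $I\ge1$, then (4.6) gives $G_{I-1}/\nu_{I-1}\ge M\rho^2/(2\cdot64^2)\ge\rho^2$. If $I=0$, then $\rho\le r/L$. Either way (4.3) follows. ∎

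## 5 Fast Rate of Convergence

Let $x_k$ be the current point of Algorithm 2 after $k$ evaluations, including those at the checkpoints. Write $r_n,N_n,\ell_n,\rho_n$ for the quantities of Proposition 4.1 in cycle $n$. Put $k_n=\sum_{l<n}N_l$, so that $x_{k_n}=a_n$, and define
$$
\hat r_k=r_n\qquad\text{for }k_n\le k<k_{n+1}.
$$
If the method stops, we keep $x_k$ constant and set $\hat r_k=0$ from then on. Note that $\min_{l\le k}r(x_l)\le\hat r_k$.

**Theorem 5.1 (Convergence rate).** Under Assumptions 1 and 2, the trajectory of Algorithm 2 is Pareto monotone, and
$$
\sum_{k\ge0}(k+1)^3\hat r_k^2\lesssim L^2D^2. \tag{5.1}
$$
Consequently,
$$
\hat r_k\lesssim\frac{LD}{(k+1)^2},\qquad u_0(x_k)\lesssim\frac{LD^2}{(k+1)^2}, \tag{5.2}
$$
and for each fixed problem both quantities are $o(k^{-2})$. If $\mu>0$, then, with an absolute constant $c>0$,
$$
\hat r_k\le2r(x_0)e^{-ck\sqrt{\mu/L}},\qquad u_0(x_k)\le\frac{\hat r_k^2}{2\mu}. \tag{5.3}
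$$

*Proof.* Monotonicity follows from Lemma 4.1(i). Sum (4.3) over the first $n$ cycles with $z=a_n$. Since $r_l\le2^{-l}LD$, we get
$$
\sum_l\rho_l^2\le D^2+\frac{c_0^2}{L^2}\sum_lr_l^2\lesssim D^2. \tag{5.4}
$$
Proposition 4.1(i) and (ii) give
$$
k_{n+1}\sqrt{r_n}\le\sum_{l\le n}2^{-(n-l)/2}N_l\sqrt{r_l}\lesssim\sum_{l\le n}2^{-(n-l)/2}\sqrt{L\rho_l}.
$$
By Young's convolution inequality with exponents $1$ and $4$,
$$
\sum_k(k+1)^3\hat r_k^2\le\sum_nk_{n+1}^4r_n^2\lesssim L^2\sum_l\rho_l^2.
$$
Together with (5.4), this proves (5.1).

The sequence $\hat r_k$ is nonincreasing, so
$$
(k+1)^4\hat r_k^2\lesssim\sum_{k/2\le l\le k}(l+1)^3\hat r_l^2.
$$
The right-hand side is $\lesssim L^2D^2$ and tends to zero. Also $u_0(x_k)\le u_0(a_n)\le D\hat r_k$ for $k_n\le k<k_{n+1}$. This gives (5.2) and the $o(k^{-2})$ statement.

If $\mu>0$, then $u_0(a_n)\le r_n^2/(2\mu)$. Proposition 4.1(ii) yields
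$$
\rho_n\lesssim r_n/\mu,\qquad N_n\lesssim\sqrt{L/\mu}. \tag{5.5}
$$
Each cycle at least halves the residual, and (5.3) follows. ∎

**Remark 5.1 (Optimality).** The worst-case orders in (5.2) cannot be improved by any deterministic first-order method with output in $\mathcal L$, in sufficiently large dimension.

Indeed, against any such method with $k$ evaluations, some $L$-smooth convex $h$ with a minimizer in the ball $B$ of radius $R$ about $x_0$ leaves an error $\gtrsim LR^2/k^2$ [14]. Take all objectives equal to $h+\frac L2\operatorname{dist}(\cdot,B)^2$. The added term is known, so a method for this problem is a method for $h$. The objectives are $2L$-smooth, $D\le4R$, and $u_0\ge h-\min h$. The bound for the residual follows from $r\ge u_0/D$ on $\mathcal L$.

## 6 Convergence Results of the Trajectory

**Theorem 6.1 (Convergence and finite length).** Under Assumptions 1 and 2, the trajectory of Algorithm 2 converges weakly to a weak Pareto point $x_\infty\in\mathcal L$. Moreover:

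(i) if $\mu>0$, it has finite length, and $\|x_k-x_\infty\|\lesssim\hat r_k/\mu$;

(ii) if $\dim\mathcal H<\infty$, its length is at most $cD$, where $c$ depends only on $\dim\mathcal H$.

*Proof.* If the method stops, it does so at a weak Pareto point. In that case extend $a_n$ as a constant sequence, with $r_n=\rho_n=\ell_n=0$.

Let $\mathcal X=\{z:F(z)\preceq F(a_n)\text{ for all }n\}$. The sequence $(a_n)$ is bounded. By monotonicity and weak lower semicontinuity, its weak cluster points lie in $\mathcal X$, which is therefore nonempty.

For $z\in\mathcal X$, inequality (4.3) and $\sum_nr_n^2<\infty$ show that $\|a_n-z\|$ converges. Lemma 2.2 gives $a_n\rightharpoonup x_\infty\in\mathcal X$. Since $u_0(x_\infty)\le u_0(a_n)\to0$, the limit is a weak Pareto point. By (5.4), $\ell_n\lesssim\rho_n\to0$, so the whole trajectory has the same weak limit.

If $\mu>0$, then (5.5) gives $\sum_{l\ge n}\ell_l\lesssim r_n/\mu$. This proves (i).

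For (ii), we add one coordinate to absorb the error term in (4.3). Put
$$
h_n=2c_0r_n/L,\qquad\tilde a_n=(a_n,h_n)\in\mathcal H\times\mathbb R.
$$
For $l>n$ we have $h_l\le h_{n+1}\le h_n/2$, and hence
$$
(h_n-h_l)^2-(h_{n+1}-h_l)^2\ge(h_n-h_{n+1})^2\ge c_0^2r_n^2/L^2.
$$
Combining this with (4.3) for $z=a_l$, we obtain
$$
\|\tilde a_{n+1}-\tilde a_l\|^2+\rho_n^2\le\|\tilde a_n-\tilde a_l\|^2.
$$
Thus $(\tilde a_n)$ is self-contracted, and its diameter is $\lesssim D$. The case $l=n+1$ gives $\rho_n\le\|\tilde a_{n+1}-\tilde a_n\|$. Therefore
$$
\sum_n\ell_n\lesssim\sum_n\|\tilde a_{n+1}-\tilde a_n\|,
$$
and Lemma 2.3 completes the proof. ∎

## 7 Necessity of Looking Ahead

In (3.1), some objectives may already be increasing at the point $y$. We now show that acceleration can fail without access to such points.

A *monotone line-search method* keeps a set of known points, initially $\{x_0\}$. It has access to $F$ and $\nabla F$ at all known points. In each round it chooses a known point $a$ and a direction $d$, as a deterministic function of its information. It is then given the maximal initial segment of the ray $a+\mathbb R_+d$ that is Pareto monotone. All points of this segment become known.

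For $m=1$, this class contains the exact line-search method of [15], which has the rate $\mathcal O(k^{-2})$.

**Theorem 7.1 (Lower bound).** Let $L,D>0$, $k\ge1$, $m\ge2k$ and $\mathcal H=\mathbb R^n$ with $n\ge k+1$. For every monotone line-search method there are $m$ convex objectives with $L$-Lipschitz gradients and $\operatorname{diam}\mathcal L\le D$ such that every point $x$ known after $k$ rounds satisfies
$$
u_0(x)\ge\frac{LD^2}{1600k},\qquad r(x)\ge\frac{LD}{1600k}.
$$

*Proof.* By translation and scaling, take $x_0=0$, $L=1$ and $D=5$. Write $x=(s,y_1,\dots,y_k,\zeta)$ with $\zeta\in\mathbb R^{n-k-1}$. Put $\alpha=1/(8k)$ and $s_i=(i-1)/(2k)$, and define
$$
\varphi(s)=\frac\alpha2(2-s)^2,\qquad\psi_i(s)=\int_0^s\min\{(\tau-s_i)_+/2,\,2\alpha\}\,{\rm d}\tau.
$$
Thus $\psi_i$ and $\psi_i'$ vanish for $s\le s_i$, and $\psi_i'(s_{i+1})=2\alpha$.

For signs $e_1,\dots,e_k\in\{\pm1\}$ to be chosen, consider the $2k$ objectives
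$$
f_{i,\pm}(x)=\varphi(s)\pm y_i+\tfrac{1\pm e_i}2\psi_i(s)+\tfrac12\|\zeta\|^2,\qquad1\le i\le k.
$$
If $m>2k$, repeat one of them. They are convex and $1$-smooth. On $\mathcal L$ we have $0\le s\le4$, $|y_i|\le2\alpha$ and $\|\zeta\|^2\le4\alpha$, so $\operatorname{diam}\mathcal L\le5$.

We choose the signs so that, before round $i$, all known points have $s\le s_i$ and the information received does not depend on $e_i,\dots,e_k$. This holds for $i=1$.

In round $i$, let $d_s$ and $d_i$ be the $s$- and $y_i$-components of the chosen direction. Select $e_i$ with $e_id_i\ge0$. If $d_s\le0$, the ray stays in $\{s\le s_i\}$. If $d_s>0$, then at $s=s_{i+1}$ the derivative of $f_{i,e_i}$ along the ray is
$$
\alpha s_{i+1}d_s+|d_i|+\langle\zeta,d_\zeta\rangle.
$$
When $n=k+1$, the last term is absent and the derivative is positive. The segment then ends before $s=s_{i+1}$, in a region where the later signs have no effect. This completes the induction for $n=k+1$.

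For $n>k+1$, we must also control $\zeta$. Replace the term $\frac12\|\zeta\|^2$ in all objectives by $\frac12(\|\zeta\|-1)_+^2$ only if needed is not sufficient, since the last term above may be negative. We instead remove this term from all objectives except the pair $f_{1,\pm}$. The bounds on $\mathcal L$ are unchanged. In round $1$ the ray starts at $0$, so $\langle\zeta,d_\zeta\rangle\ge0$ along it. In later rounds the term is absent from $f_{i,e_i}$. The derivative is thus positive in every round, and the induction holds for these objectives in all dimensions $n\ge k+1$.

After $k$ rounds, every known point $x$ has $s\le1/2$. Put $\Delta_i=\psi_i(1)-\psi_i(s)\le2\alpha(1-s)$ and
$$
z=(1,\ y_1-e_1\Delta_1/2,\ \dots,\ y_k-e_k\Delta_k/2,\ \zeta).
$$
For both signs and all $i$,
$$
f_{i,\pm}(x)-f_{i,\pm}(z)=\varphi(s)-\varphi(1)-\frac{\Delta_i}2\ge\frac\alpha2(1-s)^2\ge\frac1{64k}.
$$
This is the bound on $u_0$. Known points lie in $\mathcal L$, so the bound on $r$ follows from Lemma 2.1(iii). ∎

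The order $1/k$ for $u_0$ is attained in this class. Steepest descent with step $1/L$ is Pareto monotone and satisfies
$$
u_0(x^+)\le u_0(x)-\frac{r(x)^2}{2L}\le u_0(x)-\frac{u_0(x)^2}{2LD^2}.
$$

## 8 Conclusion

For smooth convex objectives with a bounded initial common lower level set, optimal acceleration does not require any objective to increase at any time. One explicit method attains the optimal orders for the merit function and the checkpoint residual, adapts to strong convexity, and converges weakly to a weak Pareto point. Its trajectory has finite length in finite dimensions. When the number of objectives is large, deterministic monotone line searches alone cannot achieve these rates.

The absolute constants in our analysis of Algorithm 2 are large, and we make no claim about its practical performance. We leave open whether a method without restarts can satisfy (5.1), and what the best rate of monotone line-search methods is for $1<m<2k$.

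## Appendix A. Gradients that are Lipschitz on Bounded Sets

Jiang and Luo [10] assume only that the gradients are Lipschitz on bounded sets. The next result covers this setting.

**Proposition A.1.** Theorems 3.1, 5.1 and 6.1 remain true if $L$ is a Lipschitz constant of the gradients only on $\mathcal N=\{x:\operatorname{dist}(x,\mathcal L)\le3D\}$.

*Proof.* The set $\mathcal N$ is convex, and Lemma 2.1(ii) is needed only for $x\in\mathcal L$ and $\tau\le D$. It therefore suffices to show, by induction over the steps, that $y$ and $x+2\theta d$ lie in $\mathcal N$. Assume this for all earlier steps. We first show that $\theta\|w\|\le3D/4$.

For Algorithm 1, the bound $\mathcal E_k\le2D^2$ with $z=x_k$ gives $\|w\|^2\le2D^2$, and $\theta\le2/5$.

For Algorithm 2, we have $\varepsilon\le LD^2/2$ in every block. At expansion level $0$ this follows from $r\le LD$, and at higher expansion levels from (4.6). Each refinement stage multiplies $\varepsilon$ by at most $e^4/64<1$. The gain $G$ collected so far in the block is also at most $LD^2/2$. Now apply the first inequality of (4.2) to the earlier steps of the block, with $z$ the current point and $\phi=0$. It gives
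$$
\|w\|^2\le D^2+2\sigma K(\varepsilon+G).
$$
Since $\theta\le1/4$ and $2\sigma K\theta^2=1/(2L)$, we get $\theta^2\|w\|^2\le9D^2/16$.

Hence $\|y-x\|\le3D/2$, and $r(y)\le L\|y-z^*\|\le5LD/2$. Finally,
$$
\|d\|\le\sigma\operatorname{dist}(w/\sigma,C(y))\le\|w\|+\sigma r(y),
$$
so $2\theta\|d\|\le3D/2+5D/4\le3D$. ∎
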